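# Which Divergences Make Distributionally Robust Offline Reinforcement Learning Optimal?

Claude

*Autonomous unpublished manuscript*

## Abstract

A natural approach to offline reinforcement learning is to place a divergence ball around each empirical transition distribution and solve the resulting robust Markov decision process. Existing analyses fix a divergence and a radius, and then prove an upper bound. We ask how many samples a divergence needs when its radius is chosen as well as possible. We answer this, up to logarithmic factors, for $f$-divergences that behave like $|x-1|^k$ near $x=1$ and grow at most logarithmically near $0$. For small $\epsilon$ and enough states, the sample complexity is $\tilde\Theta(SC(1-\gamma)^{-\theta}\epsilon^{-2})$, where $S$ is the number of states, $C$ the clipped concentrability coefficient and $\gamma$ the discount factor. If balls of finite radius cannot leave the observed support, as for chi-square and KL, then $\theta=4$. Otherwise, $\theta=3$ for $k=1$, $\theta=4-k/2$ for $1<k\le2$, and $\theta=4-1/(k-1)$ for $k\ge2$. Exactly two types are therefore minimax optimal: the total variation type and the Hellinger type. Neither needs a burn-in, and only the second remains optimal when $C$ is unknown.

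## 1 Introduction

Offline reinforcement learning (RL) seeks a good policy from a fixed dataset. Some actions appear rarely in the data and may look better than they are, so a learner has to be pessimistic about them. Lower confidence bound (LCB) methods do this by subtracting a penalty from the reward. With a Bernstein penalty they attain the minimax sample complexity $\tilde\Theta(SC(1-\gamma)^{-3}\epsilon^{-2})$ (Li et al., 2024).

Wang, Xiong and Zou (2024) obtain pessimism from distributionally robust optimization (DRO). They surround each empirical transition distribution by a ball whose radius shrinks with the visit count. For a total variation ball they prove a bound of order $S^2C(1-\gamma)^{-4}\epsilon^{-2}$. For a smaller chi-square ball they obtain the minimax order, after a burn-in that depends on the smallest positive sampling probability $\mu_{\min}$.

These two constructions differ in both the divergence and the radius, and both results are upper bounds. They leave open what is due to the divergence itself. *What is the sample complexity of a divergence, when its radius is chosen as well as possible?* The answer reverses the apparent ranking: total variation is minimax optimal, and chi-square is not.

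### 1.1 Main Contributions

**The Sample Complexity of a Divergence.** We prove upper and lower bounds that match up to logarithms. The lower bounds hold for every radius that is nonincreasing in the visit count, even one tuned to all problem parameters. Two features of $f$ determine the answer: its order $k$ at $1$, and whether its slope at infinity is finite. Every horizon exponent between $3$ and $4$ occurs.

**Two Optimal Types, Only One of Them Adaptive.** Divergences with finite slope and $k\in\{1,2\}$ attain the minimax rate for the whole range of $\epsilon$. For $k=2$, one radius serves all values of $C$. For $k=1$, we prove that no radius does.

**The Chi-Square Burn-In Cannot Be Dropped.** If the chi-square or KL radius is finite at every visited pair, then no sample size gives a guarantee that is uniform over sampling distributions. Discarding rarely visited pairs restores such a guarantee, at an unavoidable cost of a factor $(1-\gamma)^{-1}$.

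### 1.2 Related Works

**DRO for offline RL.** Uehara and Sun (2022) and Panaganti et al. (2023) use sets that contain the true kernel, and obtain tabular bounds quadratic in $S$. The latter study four distances and prove the same order for each. Li, Kuhn and Sutter (2025) prove a large-deviations optimality property of a relative-entropy set. Shi et al. (2023) compare total variation with chi-square when the radius is prescribed and the goal is the *robust* value. Our goal is the ordinary value, and the radius is a design choice.

**Choosing a divergence.** For static problems with a fixed distribution, smooth $f$-divergences are asymptotically equivalent to first order (Duchi, Glynn and Namkoong, 2021). Van Parys et al. (2021) single out reverse KL by a large-deviations criterion. Bayraksan and Love (2015) classify divergences by whether they can give mass to unobserved outcomes, which is our finite-slope condition. We know of no earlier result that determines the offline RL sample complexity as a function of the divergence.

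**Techniques.** We use the absorbing-state argument of Agarwal et al. (2020) and Li et al. (2024), and a variant of the total variance bound of Azar et al. (2013). Lee and Oh (2025) showed that in online RL a bonus proportional to $1/n$ suffices, because the remaining variance terms can be absorbed. Our total variation radius builds on that idea. Our truncation of large values resembles the quantile clipping of Zurek et al. (2025). We do not optimize logarithms; see Zurek and Chen (2026) for sharp ones with a generative model.

## 2 Preliminaries

### 2.1 Markov Decision Process

We consider an MDP with $S$ states, $A$ actions, an unknown kernel $\mathsf P=(\mathsf P^a_s)$, known rewards $r(s,a)\in[0,1]$ and discount factor $\gamma$. Write $H=(1-\gamma)^{-1}$. For an initial distribution $\rho$, let $V^\pi(\rho)$ be the expected discounted return of a policy $\pi$, and let $d^\pi$ be its normalized discounted occupancy distribution.

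### 2.2 Robust Markov Decision Process

Given compact sets $\hat{\mathcal P}^a_s$ of distributions, put $\sigma^a_s(V)=\min_{q\in\hat{\mathcal P}^a_s}qV$. The robust Bellman equation
$$\hat V(s)=\max_a\{r(s,a)+\gamma\sigma^a_s(\hat V)\}$$
has a unique solution, which is the limit of robust value iteration (Iyengar, 2005). We write $\pi_r$ for a deterministic greedy policy. Our results hold for every tie-breaking rule.

### 2.3 Offline Reinforcement Learning

The data are $N$ independent triples $(s,a,s')$ with $(s,a)\sim\mu$ and $s'\sim\mathsf P^a_s$. Let $N(s,a)$ be the visit counts and $\hat{\mathsf P}$ the empirical kernel. Following Li et al. (2024), the coverage of a deterministic policy $\pi^*$ is measured by
$$C^{\pi^*}=\max_{s,a}\frac{\min\{d^{\pi^*}(s,a),1/S\}}{\mu(s,a)},\qquad 0/0=0.$$

## 3 Offline RL with a General Divergence

For a convex $f:(0,\infty)\to[0,\infty)$, let $f(0)=\lim_{x\downarrow0}f(x)$ and $f_\infty=\lim_{x\to\infty}f(x)/x$. With $\infty\cdot0=0$, define
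$$D_f(q\|p)=\sum_{s:\,p(s)>0}p(s)f\Big(\frac{q(s)}{p(s)}\Big)+f_\infty\sum_{s:\,p(s)=0}q(s).$$

**Definition 1.** The function $f$ has *order* $k\ge1$ if, for some $c_1,c_2>0$,
$$c_1|x-1|^k\le f(x)\le c_2|x-1|^k\ \text{ on }[\tfrac12,\tfrac32],\qquad f(x)\le c_2\log\tfrac1x\ \text{ on }(0,\tfrac12].$$

We assume throughout that $f$ has an order. Table 1 lists examples.

A *radius schedule* is a nonincreasing map $R:\{0,1,\dots\}\to[0,\infty]$ with $R(0)=\infty$. It defines the sets
$$\hat{\mathcal P}^a_s=\{q:\ D_f(q\|\hat{\mathsf P}^a_s)\le R(N(s,a))\}.$$
An infinite radius gives the whole simplex.

**Definition 2.** Fix $S,A,\gamma$. A pair $(N,R)$ is *$(C,\epsilon)$-correct* if $V^{\pi^*}(\rho)-V^{\pi_r}(\rho)\le\epsilon$ with probability at least $9/10$, on every instance $(\mathsf P,r,\rho,\mu)$ that has a deterministic optimal policy with $C^{\pi^*}\le C$. The *sample complexity* $N_f^*$ is the least $N$ for which some $(N,R)$ is $(C,\epsilon)$-correct.

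We will show that $N^*_f=\tilde\Theta(SCH^3\Gamma_f/\epsilon^2)$, where
$$\Gamma_f=\begin{cases}\min\{H^{1-k/2},(H/\epsilon)^{k-1}\},&f_\infty<\infty,\ 1\le k\le2,\\ H^{(k-2)/(k-1)},&f_\infty<\infty,\ k\ge2,\\ H,&f_\infty=\infty.\end{cases}$$

| Divergence | $k$ | $f_\infty$ | Exponent of $H$ in $N_f^*$ |
|---|---|---|---|
| Total variation | $1$ | finite | $3$ |
| Matusita, $\lvert x^{1/k}-1\rvert^k$ | $1<k<2$ | finite | $4-k/2$ |
| Squared Hellinger, reverse KL, Jensen–Shannon | $2$ | finite | $3$ |
| Matusita | $k>2$ | finite | $4-1/(k-1)$ |
| Chi-square, KL | $2$ | infinite | $4$ |

*Table 1: Horizon exponents under the best radius. The second row assumes $S\ge\sqrt H$ and small $\epsilon$.*

### 3.1 A Radius for Each Divergence

Fix $\epsilon\in(0,H]$, $\delta\in(0,1)$ and any $L\ge3\log\frac{100SAH^2}{\epsilon\delta}$. Put
$$\lambda=\frac\epsilon H,\qquad\alpha=\frac{\lambda}{100L},\qquad\kappa=\frac\alpha H.$$
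Let $\bar t=1/4$ if $f_\infty<\infty$, and $\bar t=\kappa/2$ otherwise. Set $\Lambda(t)=\infty$ for $t>\bar t$. For $t\le\bar t$, set
$$\Lambda(t)=\begin{cases}t\min\{1,2t/\kappa\}^{k-2},&k\ge2,\\0,&k<2,\ t\le\alpha\kappa,\\\min\{t^{k/2},t/\alpha\},&k<2,\ t>\alpha\kappa,\ f_\infty<\infty,\\t^{k/2},&k<2,\ t>\alpha\kappa,\ f_\infty=\infty.\end{cases}$$

**Theorem 1.** *There are constants $K_0,K$, depending only on $f$, such that the following holds for $R(n)=K_0L\Lambda(9L/n)$. For any deterministic $\pi^*$, if*
$$N\ge KL^4\,\frac{SC^{\pi^*}H^3\,\Gamma_f}{\epsilon^2},$$
*then $V^{\pi^*}(\rho)-V^{\pi_r}(\rho)\le\epsilon$ with probability at least $1-\delta$.*

**Remark 1.** For total variation, this radius decays like $n^{-1/2}$ until $n\approx\lambda^{-2}$, and then like $1/(\lambda n)$. In the second range it is too small to guarantee pessimism in a single step, but the resulting errors sum to $O(\epsilon)$. An additive bonus acts equally at all states, whereas a ball gives little penalty near the state of lowest value. We handle this by replacing the variance with an entropy.

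### 3.2 No Radius Does Better

**Theorem 2.** *There are $c,H_0>0$, depending only on $f$, such that the following holds. Let $S\ge3$, $A\ge2$, $C\ge8$, $H\ge H_0$ and $\epsilon\le1$. If $f_\infty<\infty$ and $1<k<2$, assume also $S\ge\sqrt H$. Then*
$$N^*_f\ge c\,\frac{SCH^3\,\Gamma_f}{\epsilon^2}.$$

The proof compares two instances at the same visit count. In the first, a small radius lets a bad action look good. In the second, a large radius makes the optimal action look bad. The first instance depends on $f$.

- If $f_\infty=\infty$, it contains a failure that is never observed. Only an infinite radius accounts for it.
- If $k>2$, it contains a rare failure whose frequency is underestimated. The radius that corrects this is too large for common outcomes.
- If $1<k<2$, it is a random walk in which selecting the luckier of two identical actions creates a false drift. The radius that corrects this is too large for rare outcomes.

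**Corollary 1.** *Under the conditions of Theorem 2, suppose $f_\infty=\infty$ and $R(n)<\infty$ for all $n\ge1$. Then $(N,R)$ is not $(C,\epsilon)$-correct, however large $N$ is.*

**Remark 2.** This applies to the chi-square radius of Wang, Xiong and Zou. It is consistent with their theorem, because $\mu_{\min}$ shrinks with $N$ in our instance. It shows that some burn-in depending on $\mu$ is necessary for their algorithm.

### 3.3 Further Comparison of the Two Optimal Types

For $k=2$ and $f_\infty<\infty$, the schedule of Theorem 1 depends on $\epsilon$ only through $L$. One choice of $L$ therefore serves every larger $\epsilon$ and every $C$. Total variation has no such schedule.

**Theorem 3.** *Let $k=1$, and assume the conditions of Theorem 2. If $(N,R)$ is both $(C,\epsilon)$-correct and $(8,\epsilon/H^3)$-correct, then $N\ge cSCH^4/\epsilon^2$.*

For fixed $N$, the minimax error is proportional to $\sqrt C$. Thus, for long horizons, a schedule that is optimal at $C=8$ cannot also be optimal at $C\gg H^6$.

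## 4 Conclusion

We determined how the choice of divergence affects the sample complexity of DRO-based offline RL. Within our class, only the total variation and Hellinger types match the best LCB method, and only the Hellinger type does so without knowing the coverage. Our lower bounds concern balls centered at the empirical kernel with count-based radii, so they do not cover smoothed centers. For finite slope and $1<k<2$, the case $S<\sqrt H$ remains open.

## References

- A. Agarwal, S. Kakade, L. Yang. Model-based reinforcement learning with a generative model is minimax optimal. COLT, 2020.
- M. G. Azar, R. Munos, H. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
- G. Bayraksan, D. Love. Data-driven stochastic programming using phi-divergences. *INFORMS TutORials*, 2015.
- J. Duchi, P. Glynn, H. Namkoong. Statistics of robust optimization: a generalized empirical likelihood approach. *Math. Oper. Res.*, 2021.
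- G. Iyengar. Robust dynamic programming. *Math. Oper. Res.*, 2005.
- H. Lee, M. Oh. Minimax optimal reinforcement learning with quasi-optimism. ICLR, 2025.
- G. Li, L. Shi, Y. Chen, Y. Chi, Y. Wei. Settling the sample complexity of model-based offline reinforcement learning. *Ann. Statist.*, 2024.
- M. Li, D. Kuhn, T. Sutter. Towards optimal offline reinforcement learning. arXiv:2503.12283, 2025.
- A. Maurer, M. Pontil. Empirical Bernstein bounds and sample variance penalization. COLT, 2009.
- K. Panaganti, Z. Xu, D. Kalathil, M. Ghavamzadeh. Bridging distributionally robust learning and offline RL. arXiv:2310.18434, 2023.
- L. Shi, G. Li, Y. Wei, Y. Chen, M. Geist, Y. Chi. The curious price of distributional robustness in reinforcement learning with a generative model. arXiv:2305.16589, 2023.
- M. Uehara, W. Sun. Pessimistic model-based offline reinforcement learning under partial coverage. ICLR, 2022.
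- B. Van Parys, P. Mohajerin Esfahani, D. Kuhn. From data to decisions: distributionally robust optimization is optimal. *Management Sci.*, 2021.
- Y. Wang, J. Xiong, S. Zou. Achieving the asymptotically optimal sample complexity of offline reinforcement learning: a DRO-based approach. TMLR, 2024.
- M. Zurek, Y. Chen. Bellman residual bracketing. arXiv:2611.19566, 2026.
- M. Zurek, G. Zamir, Y. Chen. Optimal single-policy sample complexity and transient coverage for average-reward offline RL. arXiv:2506.20904, 2025.

## Appendix A: Notations

The letters $c,K$ denote positive constants that depend only on $f$ and may change from line to line. Functions of vectors act entrywise, and $pv$ is the mean of $v$ under $p$.

All values are divided by $H$. The target error is then $\lambda=\epsilon/H$, and $\hat v=\hat V/H\in[0,1]^S$ solves
$$\hat v(s)=\max_a\{(1-\gamma)r(s,a)+\gamma\sigma^a_s(\hat v)\}.$$
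Each $\sigma^a_s$ is monotone, positively homogeneous and $1$-Lipschitz in the sup norm, and it commutes with adding constants.

## Appendix B: Proofs of Section 3.1

Put $X=100SAH/(\lambda\delta)$. Then $9S^2A/\kappa\le X^2L\delta$ and $Le^{-L}\le e^{-2L/3}\le X^{-2}$. Hence
$$9S^2A\kappa^{-1}e^{-L}\le\delta,\qquad\text{and in particular}\quad\log(2/\kappa)\le L.\tag{1}$$

Let $g(x)=(x+\kappa)\log(1+x/\kappa)-x$. Then $g(0)=0$, $g''(x)=1/(x+\kappa)$, and $0\le g'\le L$ on $[0,1]$. For $v\in[0,1]^S$, put $w=v-\min v$ and
$$J_p(v)=pg(w)-g(pw).$$
This is the $p$-mean of $\int_{pw}^{w}(w-u)g''(u)\,du$. Restricting the integral to $u\le\tau$ bounds it below by $(\min\{w,\tau\}-\min\{pw,\tau\})^2/(2(\tau+\kappa))$. Therefore, for every $\tau\ge0$,
$$J_p(v)\ge\frac{\operatorname{Var}_p(\min\{w,\tau\})}{2(\tau+\kappa)}.\tag{2}$$

### B.1 The Shape of a Divergence Ball

**Lemma 1.** *Let $\hat p$ be a distribution, let $w\in[0,1]^S$ have minimum $0$, and let $\eta\in[0,1]$, with $\eta=0$ if $f_\infty=\infty$. There is an entry $\tau$ of $w$, equal to $\max w$ if $\eta=0$, with the following property. Put $y=\min\{w,\tau\}$ and $\hat\varsigma^2=\operatorname{Var}_{\hat p}(y)$. For every $\beta\ge0$ with $\beta\tau\le1/2$, some distribution $q$ satisfies*
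$$qw\le\hat py-\beta\hat\varsigma^2-\frac{\eta\tau}2+\kappa,\qquad D_f(q\|\hat p)\le c_2(\beta\hat\varsigma)^{\min\{k,2\}}(\beta\tau)^{(k-2)^+}+KL\eta.$$

*Proof.* Choose $\tau$ with $\hat p(w>\tau)\le\eta\le\hat p(w\ge\tau)$. Choose $\vartheta\in[0,1]^S$ with $\hat p\vartheta=\eta$, equal to $1$ where $w>\tau$ and to $0$ where $w<\tau$. Put
$$h=-\beta(y-\hat py),\qquad z=(1+h)(1-\vartheta+\kappa\vartheta).$$
Then $|h|\le\beta\tau\le1/2$ and $\hat ph=0$. The measure with weights $\hat p(s)z(s)$ therefore has mass between $1-3\eta/2$ and $1$. Obtain $q$ by adding the missing mass at a zero of $w$.

Since $(1-\vartheta)w=y-\tau\vartheta$,
$$qw\le\hat p[(1+h)y]-\tau\hat p[(1+h)\vartheta]+\kappa\le\hat py-\beta\hat\varsigma^2-\eta\tau/2+\kappa.$$

By convexity and (1),
$$f(z)\le f(1+h)+\vartheta f(\kappa(1+h))\le c_2|h|^k+c_2L\vartheta.$$
All slopes of $f$ are at most $f_\infty$, so the added mass costs at most $3f_\infty\eta/2$. Finally, $\hat p|h|^k\le(\beta\hat\varsigma)^k$ for $k\le2$ by Jensen's inequality, and $\hat p|h|^k\le(\beta\hat\varsigma)^2(\beta\tau)^{k-2}$ for $k\ge2$. ∎

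**Lemma 2.** *If $D_f(q\|\hat p)\le R<\infty$, there is a vector $h$ with $\hat p|h|^k\le R/c_1$ such that, for all $v\in[0,1]^S$,*
$$\hat pv-qv\le\hat p\big(|h|\,|v-\hat pv|\big)+KR.$$

*Proof.* Let $h=q/\hat p-1$ at states where $\hat p>0$ and $|q/\hat p-1|\le1/2$. Let $h=0$ at the remaining states. Convexity gives $f(x)\ge c_12^{1-k}|x-1|$ for $|x-1|\ge1/2$, and hence $f_\infty\ge c_12^{1-k}$. So $\sum|q-\hat p|\le KR$ over the remaining states. Now use $\hat pv-qv=\sum_s(\hat p(s)-q(s))(v(s)-\hat pv)$. ∎

### B.2 One Bellman Step

Fix a state-action pair with true row $p$, empirical row $\hat p$, count $n$ and support function $\sigma$. Let $t=9L/n$.

Fix $v\in[0,1]^S$ and put $w=v-\min v$. For each entry $\tau$ of $w$, let $\varsigma$ and $\hat\varsigma$ be the standard deviations of $y=\min\{w,\tau\}$ under $p$ and $\hat p$. Call $v$ *typical* for the pair if $t>\bar t$, or if for every such $\tau$,
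$$|(\hat p-p)y|\le\sqrt t\min\{\varsigma,\hat\varsigma\}+\tau t,\qquad|\hat\varsigma-\varsigma|\le\tau\sqrt t.\tag{3}$$

**Lemma 3.** *For a suitable $K_0$, every typical $v$ satisfies*
$$\sigma(v)-pv\le\alpha J_p(v)+2\kappa,\tag{4}$$
$$pv-\sigma(v)\le3\alpha\operatorname{Var}_p(v)+KL^2\Gamma_f\min\{t,1\}/\alpha.\tag{5}$$

*Proof.* If $t>\bar t$, then $\sigma(v)=\min v$. This gives (4), and (5) follows from $1\le\min\{t,1\}/\bar t$ and $1/\bar t\le4\Gamma_f/\alpha$. Assume $t\le\bar t$.

**Proof of (4).** It suffices to find $q$ with $qw\le pw+\alpha J_p(v)+2\kappa$ and $D_f(q\|\hat p)\le KL\Lambda(t)$, where $K$ does not depend on $K_0$. We then take $K_0\ge K$.

*Case 1: $k<2$ and $t\le\alpha\kappa$.* Take $q=\hat p$ and $\tau=\max w$. By (3) and (2),
$$qw-pw\le\varsigma\sqrt t+t\le\alpha\varsigma^2/4+t/\alpha+t\le\alpha J_p(v)+2\kappa.$$

*Case 2: $k<2$, $f_\infty<\infty$ and $\Lambda(t)=t/\alpha$.* Here $t/\alpha\le t^{k/2}\le1/2$. Apply Lemma 1 with $\eta=2t/\alpha$ and $\beta=0$. The divergence is at most $KLt/\alpha$. By (3),
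$$qw-pw\le\varsigma\sqrt t+\tau t-\tau t/\alpha+\kappa.$$
By (2), $\varsigma\sqrt t\le\alpha J_p(v)+(\tau+\kappa)t/(2\alpha)$. The terms containing $\tau$ have a nonpositive sum, and the claim follows.

*Case 3: neither case above holds, and $t\le\kappa/2$.* Take $\eta=0$ and $\tau=\max w$. If $\hat\varsigma\sqrt t\le\kappa$, then $q=\hat p$ works by (3). Otherwise, apply Lemma 1 with $\beta=\sqrt t/\hat\varsigma\le t/\kappa\le1/2$. Then $qw-pw\le t+\kappa$, and the divergence is at most
$$c_2t^{\min\{k,2\}/2}(t/\kappa)^{(k-2)^+}\le c_2\Lambda(t).$$

*Case 4: all remaining situations.* Now $f_\infty<\infty$ and $\Lambda(t)=t^{\min\{k,2\}/2}$. Apply Lemma 1 with $\eta=3t$ and $\beta=\min\{\sqrt t/\hat\varsigma,1/(2\tau)\}$, or with $\beta=0$ if $\hat\varsigma=0$. In each case $\beta\hat\varsigma^2\ge\hat\varsigma\sqrt t-\tau t/2$. Hence
$$qw\le\hat py-\hat\varsigma\sqrt t-\tau t+\kappa\le pw+\kappa,$$
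and the divergence is at most $KL\Lambda(t)$.

**Proof of (5).** Take $\tau=\max w$ and write $R=R(n)$. For $a\ge0$, $b\in[0,1]$ and $j\in[1,2]$,
$$ab\le\alpha b^2+\alpha^{1-j}a^j.\tag{6}$$
Indeed, either $a\le\alpha b$, or $b\le\min\{1,a/\alpha\}\le(a/\alpha)^{j-1}$.

Suppose $k<2$. Lemma 2 and (6), applied entrywise with $j=k$, give
$$\hat pv-\sigma(v)\le\alpha\hat\varsigma^2+K\alpha^{1-k}R.$$
If $R>0$, then $t>\alpha^2/H$, so $\alpha^{1-k}t^{k/2}\le H^{1-k/2}t/\alpha$. Also $\alpha^{1-k}\le100L\lambda^{1-k}$.

Suppose $k\ge2$. In Lemma 2, Cauchy–Schwarz bounds the first term by $(R/c_1)^{1/k}\hat\varsigma$. By (6) with $j=k/(k-1)$,
$$\hat pv-\sigma(v)\le\alpha\hat\varsigma^2+K(R/\alpha)^{1/(k-1)}+KR.$$
Here $R\le K_0Lt$ and $R/\alpha\le K_0L(2H)^{k-2}(t/\alpha)^{k-1}$.

In both cases, $\hat pv-\sigma(v)\le\alpha\hat\varsigma^2+KL^2\Gamma_ft/\alpha$. By (3), $\hat\varsigma^2\le2\varsigma^2+2t$ and $pv-\hat pv\le\alpha\varsigma^2+2t/\alpha$. Adding these bounds proves (5). ∎

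### B.3 Summing the Errors

**Lemma 4.** *Let $Q$ be a stochastic matrix, $\nu=\rho(I-\gamma Q)^{-1}$, $v,r\in[0,1]^S$, and let $b$ be a nonnegative vector. Let $\phi$ be convex, nondecreasing and $G$-Lipschitz on $[0,1]$, with $\phi(0)=0$ and $G\le1/2$. If*
$$\Delta:=v-(1-\gamma)r-\gamma Qv\le\gamma[Q\phi(v)-\phi(Qv)]+b,$$
*then $\rho v-(1-\gamma)\nu r\le2G+2\nu b$.*

*Proof.* The right side of the hypothesis is nonnegative, so it also bounds $\Delta^+$. Convexity gives $\gamma\phi(Qv)\ge\phi(\gamma Qv)$. Also $\phi(v)-\phi(\gamma Qv)\le G(1-\gamma+\Delta^+)$. Therefore
$$\Delta^+\le(\gamma Q-I)\phi(v)+G(1-\gamma+\Delta^+)+b.$$
Apply $\nu$, which has mass $H$. The first term on the right becomes $-\rho\phi(v)\le0$, so $\nu\Delta^+\le2G+2\nu b$. Finally, $\nu\Delta=\rho v-(1-\gamma)\nu r$. ∎

**Proof of Theorem 1.** For a state $s$ and $u\in[0,1]$, let $v^{s,u}$ solve the robust Bellman equation at all other states, with $v^{s,u}(s)=u$. Given the counts, $v^{s,u}$ is independent of the transitions observed from $s$. Contraction gives $\|v^{s,u}-v^{s,u'}\|_\infty\le|u-u'|$, and uniqueness gives $\hat v=v^{s,\hat v(s)}$.

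Let $t_s=9L/N(s,\pi^*(s))$. With probability at least $1-\delta$, both of the following hold.

1. For all $(s,a)$ and all $u\in\kappa\mathbb Z\cap[0,1]$, the vector $v^{s,u}$ is typical for $(s,a)$.
2. For all $s$, $\min\{t_s,1\}\le18L/(N\mu(s,\pi^*(s)))$.

Indeed, by Lemma 8 the first fails with probability at most $4S^2A(1+1/\kappa)e^{-L}$. The second is trivial when $N\mu(s,\pi^*(s))<8L$. Otherwise, Chernoff's bound shows that the count is at least half its mean, except with probability $e^{-L}$. Now use (1).

For each $s$, the vector $\hat v$ is within $\kappa$ of one of these typical vectors. The map $J_p$ is $4L$-Lipschitz and $\operatorname{Var}_p$ is $1$-Lipschitz on $[0,1]^S$. Thus (4) and (5) hold for $\hat v$ at every pair, with $3\kappa$ added on the right.

Apply Lemma 4 to $\hat v$ and the chain and rewards of $\pi_r$, with $\phi(x)=\alpha g((x-\min\hat v)^+)$ and $b=5\kappa$. This gives
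$$\rho\hat v-V^{\pi_r}(\rho)/H\le2\alpha L+10\alpha.$$
Apply it again to $1-\hat v$ and the chain of $\pi^*$, with rewards $1-r$ and $\phi(x)=3\alpha x^2$. This gives
$$V^{\pi^*}(\rho)/H-\rho\hat v\le18\alpha+\frac{KHL^2\Gamma_f}{\alpha}\sum_sd^{\pi^*}(s)\min\{t_s,1\}.$$
By the definition of $C^{\pi^*}$,
$$\sum_s\frac{d^{\pi^*}(s)}{\mu(s,\pi^*(s))}\le C^{\pi^*}\sum_s\max\{1,Sd^{\pi^*}(s)\}\le2SC^{\pi^*}.$$
The total normalized error is therefore at most $0.3\lambda+KL^4SC^{\pi^*}H\Gamma_f/(\lambda N)$. This is at most $\lambda$ for the stated $N$. ∎

## Appendix C: Proofs of Sections 3.2 and 3.3

Throughout, $(N,R)$ is $(C,\epsilon)$-correct and the conditions of Theorem 2 hold. We enlarge $H_0$ as needed, and we use $\lambda\le1/H$. By Lemma 9,
$$N\ge8S\bar n,\qquad\text{where }\bar n=c_0H/\lambda^2.\tag{7}$$

Every instance has an absorbing state $\bot$ with zero reward, so $\hat v(\bot)=0$. Unlisted pairs have zero reward, lead to $\bot$ and are never sampled. Any unused sampling mass goes to one action at $\bot$.

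A *loop* is an action that stays at its state with certainty. Suppose a loop at $s$ has reward $z$ and count $n$. Let $\ell(n)$ be the largest mass that its ball can move away from $s$. The cost of this move does not depend on the destination, and the worst destination is $\bot$. So the loop has $\sigma(\hat v)=(1-\ell(n))\hat v(s)$. With $\xi(n)=(1-\gamma)/(1-\gamma+\gamma\ell(n))$, it follows that
$$\hat v(s)\ge z\,\xi(n),\quad\text{with equality if and only if the loop is greedy.}\tag{8}$$
The function $\xi$ is nondecreasing and takes values in $(0,1]$.

### C.1 The Cost of a Large Radius

**Lemma 5.** *Let $100\le n\le N/S$ and $K_1=3c_2600^k$.*

*(a) If $p\in[1/H,1/2]$, $np\lambda^2\ge1$ and $R(n)\ge K_1p\lambda^k$, then $N\ge cSCHnp$.*

*(b) If $R(n)=\infty$, then $N\ge cSCHn/\lambda$.*

*Proof.* Let $m=\lfloor(S-1)/2\rfloor\ge S/4$. For each $i\le m$, take states $i$ and $i^+$. State $i^+$ has a loop with reward $1$. State $i$ has a loop with reward $z$ and a *risky* action with reward $0$. The risky action moves to each of $i^+$ and $\bot$ with probability $p$, and otherwise stays at $i$. Put
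$$F(a_+,a_-)=\frac{\gamma a_+}{1-\gamma+\gamma(a_++a_-)}.$$
Always taking the risky action has value $F(p,p)\ge1/4$. We will choose $z<F(p,p)$, so this policy is optimal.

Give sampling mass $n/(2N)$ to each risky action, $1/(2m)$ to the loop at each $i$, and $1/(8m)$ to the loop at each $i^+$. At least $1/8$ remains for $\bot$. Our initial distributions will have $d^{\pi^*}(i^+)\le1/m$. Since $C\ge8$, coverage needs checking only at the risky actions.

Fix $i$. By Chernoff's bound, with probability at least $0.99$ the risky count lies in $[n/4,n]$ and the loop at $i$ is sampled at least as often as the loop at $i^+$. On this event, (8) gives
$$\hat v(i)\ge z\hat v(i^+)>0.\tag{9}$$

**(a)** Let $\rho$ be uniform on $\{1,\dots,m\}$. Put $x=200\lambda$ and $z=(1-x)F(p,p)$. Suppose $N\le mCHnp/2$. Since $d^{\pi^*}(i)\le1/(mHp)$, we have $C^{\pi^*}\le C$.

By Chebyshev's inequality, the two empirical exit probabilities $\hat a_\pm$ are within $xp/4$ of $p$, except with probability $128/(x^2np)<0.01$. Put $a_\pm=\hat a_\pm\mp2xp$. Each relative change is at most $3x\le1/2$. The modified row thus has divergence at most $3c_2p(3x)^k\le R(n)$, and lies in the ball. Moreover,
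$$F(a_+,a_-)\le\frac{1-7x/4}{1-x/4}F(p,p)<z.$$
If the risky action were greedy, we would have $\hat v(i)\le F(a_+,a_-)\hat v(i^+)$, contradicting (9).

So $\pi_r$ errs at each $i$ with probability at least $0.9$. By Markov's inequality, it errs at half or more of these states with probability at least $0.8$. Its loss is then at least $x/8>\lambda$, contradicting correctness.

**(b)** Take $p=1/2$, $z=1/8$ and $\rho(i)=20\lambda/m$, with the rest of $\rho$ on $\bot$. Then $d^{\pi^*}(i)=20\lambda/(mH)$. Suppose $N\le mCHn/(40\lambda)$, so that $C^{\pi^*}\le C$.

On the count event, the risky action has infinite radius and robust value $0$. By (9) it is not greedy. As in (a), the loss is at least $10\lambda/8>\lambda$ with probability at least $0.8$, a contradiction. ∎

### C.2 Instances That Force a Large Radius

**Lemma 6.** *(a) If $f_\infty=\infty$, then $R(n)=\infty$ for $n=\lfloor H/(100\lambda)\rfloor$.*

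*(b) There is a universal $x_0>0$ with the following property. Let $0<p\le1/2$, $0<x\le x_0$ and $n=\lfloor1/(100px^2)\rfloor$. If $n\le\bar n$ and $xHp\ge10\lambda(1+Hp)^2$, then $R(n)\ge c_12^{-k-1}px^k$.*

*Proof.* Start at a state $s$ with two actions. The risky action has reward $1$, moves to $\bot$ with probability $p$, and otherwise stays. Its value is $W(p)=1/(1+\gamma Hp)$. The other action is a loop with reward $z=W(p)+2\lambda$, and is optimal. The estimates below show that $z<1$.

Give the loop sampling mass $1/2$ and the risky action mass $2n/N$. This is possible by (7), and gives $C^{\pi^*}\le2$. With probability at least $0.99$, the risky count lies in $[n,3n]$. Condition on such a count.

Suppose that every $q$ in the risky ball has $q(s)\ge1-p'$, where $W(p')>z$. Then $\hat v(s)\ge W(p')>z$. By (8) the loop is not greedy, and the loss is at least $2\lambda$. It suffices to show that this happens with probability at least $1/3$ if the conclusion fails.

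**(a)** Take $p=8\lambda/H$ and $p'=0$. Then $W(p)\le1/(1+4\lambda)<1-2\lambda$, so $W(p')>z$. With probability at least $1-3np>3/4$, no transition to $\bot$ is observed. If $R(n)<\infty$, the ball then contains only the point mass at $s$.

**(b)** Take $p'=(1-x/2)p$. Then
$$W(p')-W(p)\ge\frac{xHp}{4(1+Hp)^2}>2\lambda.$$
Let $\hat p$ be the observed frequency of $\bot$. The deviation $xp$ is at most $x\sqrt{6np}<1/4$ standard deviations of $\hat p$. The Berry–Esseen theorem gives $\Pr(\hat p\le(1-x)p)\ge0.4-O(x)$, and Chebyshev's inequality gives $\Pr(\hat p<p/2)=O(x^2)$. For small $x_0$, we therefore have $p/2\le\hat p\le(1-x)p$ with probability at least $1/3$.

On this event, suppose $q$ puts mass $q'>p'$ outside $s$. Then $q'>(1+x/2)\hat p$. Since slopes of $f$ are at most $f_\infty$,
$$D_f\ge\hat pf(q'/\hat p)\ge\frac p2c_1\Big(\frac x2\Big)^k.$$
If $R(n)$ is smaller than this, no such $q$ lies in the ball. ∎

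**Lemma 7.** *Let $S\ge\sqrt H$. For a universal $c_3\in(0,c_0/2]$ and $n=\lfloor c_3H/\lambda^2\rfloor$,*
$$R(n)\ge c\min\{(\lambda/\sqrt H)^k,\ \lambda/H\}.$$

*Proof.* **Part 1: the instance.** Choose an even $M\in[\sqrt H/2,\sqrt H-1]$. Use states $0=\bot,1,\dots,M$, and start at $o=M/2$. State $M$ has a loop with reward $1$. A *walk action* at an interior state $j$ has reward $0$ and moves to $j\pm1$ with equal probability. Its true value is
$$v_j=\frac{\sinh(j\omega)}{\sinh(M\omega)},\qquad\text{where }\cosh\omega=1/\gamma.$$
Each interior state $j\ne o$ has two identical walk actions. State $o$ has one walk action and a loop with reward $z=v_o+2\lambda$. This loop is optimal, and every deterministic policy that avoids it loses at least $2\lambda$.

Give sampling mass $1/2$ to the loop at $M$, $1/8$ to the loop at $o$, and $2n/N$ to each walk action. By (7) these masses sum to less than $1$. Also $C^{\pi^*}\le8$. With probability at least $0.99$, all walk counts lie in $[n,3n]$ and the loop at $M$ is sampled at least as often as the loop at $o$. Condition on such counts.

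We have $H^{-1/2}\le\omega\le2H^{-1/2}$, so $M\omega\in[1/2,2]$. Hence all increments $v_{j+1}-v_j$, and all differences $D_j=v_{j+1}-v_{j-1}$, lie between two universal positive multiples of $H^{-1/2}$.

Let $T$ be the transition matrix of the walk killed at $\{0,M\}$, and let $\mathcal G=(I-\gamma T)^{-1}$. Its entries lie in $[0,M]$, by comparison with the undiscounted Green function. Its row sums are at most $H$, and
$$\sum_j\mathcal G_{oj}=H\big(1-1/\cosh(M\omega/2)\big)\ge H/40.$$

**Part 2: a false drift.** At each interior $j$, select the walk action with the largest empirical upward frequency, and call that frequency $1/2+X_j$. The $X_j$ are independent, with $\mathbb EX_j^2\le1/(2n)$ and $\mathbb EX_o=0$. For $j\ne o$, let $\hat p_1,\hat p_2$ be the two frequencies. Jensen's and Khintchine's inequalities give
$$\mathbb EX_j=\tfrac12\mathbb E|\hat p_1-\hat p_2|\ge\tfrac12\mathbb E|\hat p_1-\tfrac12|\ge c/\sqrt n.$$

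Put $\zeta=\lambda/H$ and
$$\psi_i=\gamma\sum_j\mathcal G_{ij}(X_jD_j-\zeta).$$
With universal constants,
$$\mathbb E\psi_o\ge c\sqrt{H/n}-\lambda,\qquad\operatorname{Var}(\psi_o)\le KM/n.$$
Fix $c_3$ small enough that $\mathbb E\psi_o\ge4\lambda$. The variance is then at most $K\lambda^2/\sqrt H$. By Chebyshev's and Hoeffding's inequalities, with probability at least $0.9$,
$$\psi_o\ge3\lambda,\qquad\bar X:=\max_j|X_j|\le\sqrt{(\log H)/n}.$$
On this event, $\|\psi\|_\infty\le K\lambda\sqrt{\log H}$. Since $\lambda\le1/H$, it follows that $\|\psi\|_\infty=o(H^{-1/2})$ and
$$2\bar X\|\psi\|_\infty\le K\lambda^2H^{-1/2}\log H\le\zeta/2.$$

**Part 3: a small ball does not remove the drift.** Let $U=v+\psi$ at interior states, $U_M=1$, and $U=0$ elsewhere. Then $U\in[0,1]^S$. At each interior $j$, we have $|U_{j+1}-U_{j-1}|\le KH^{-1/2}$ and
$$U_j/\gamma=\tfrac12(U_{j+1}+U_{j-1})+X_jD_j-\zeta.$$
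Let $\hat p$ and $\sigma_j$ be the empirical row and support function of the selected action. Then
$$\hat pU\ge U_j/\gamma+\zeta-2\bar X\|\psi\|_\infty\ge U_j/\gamma+\zeta/2.$$
By Lemma 2,
$$\hat pU-\sigma_j(U)\le KH^{-1/2}R(n)^{1/k}+KR(n).$$
Suppose the lemma fails for a sufficiently small $c$. Then the right side is at most $\zeta/2$, so $U_j\le\gamma\sigma_j(U)$.

Let $\xi_M$ be the value of $\xi$ for the loop at $M$, and put $E=\max(\xi_MU-\hat v)$. If $E>0$, the maximum is attained at an interior state $j$. There,
$$\xi_MU_j\le\gamma\sigma_j(\hat v)+\gamma E\le\hat v(j)+\gamma E,$$
which is impossible. Hence $\hat v(o)\ge\xi_M(v_o+3\lambda)>\xi_Mz$. By (8) and the ordering of the two loop counts, the loop at $o$ is not greedy. This contradicts correctness. ∎

### C.3 Combining the Instances

**Proof of Theorem 2 and Corollary 1.** The claim is $N\ge cSCH\Gamma_f/\lambda^2$. If $f_\infty<\infty$ and $k\in\{1,2\}$, this is Lemma 9. In each other case, the count $n$ below satisfies $100\le n\le\bar n\le N/S$ once $H_0$ is large.

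*Infinite slope.* Lemma 6(a) gives $R(n)=\infty$ for $n=\lfloor H/(100\lambda)\rfloor$, which proves Corollary 1. Lemma 5(b) then gives $N\ge cSCH^2/\lambda^2$.

*Finite slope, $k>2$.* Let $u=H^{1/(k-1)}$, so that $\Gamma_f=H/u$. Apply Lemma 6(b) with $p=1/(uH)$ and $x=40u\lambda$. Here $x\le40u/H\le x_0$, and $xHp=40\lambda\ge10\lambda(1+Hp)^2$. We obtain
$$n\asymp\Gamma_f/\lambda^2,\qquad R(n)\ge cu^{k-1}\lambda^k/H=c\lambda^k.$$
Now apply Lemma 5(a), with its parameter $p$ equal to a small constant. Its hypotheses hold because $\Gamma_f\to\infty$ with $H$.

*Finite slope, $1<k<2$.* Lemma 7 gives $R(n)\ge c\lambda^k\Gamma_f/H$ with $n\asymp H/\lambda^2$. Apply Lemma 5(a) with $p=c\Gamma_f/(K_1H)$. Its hypotheses hold because
$$H^{\min\{1-k/2,\,k-1\}}\le\Gamma_f\le\sqrt H.$$
It gives $N\ge cSCHnp\ge cSCH\Gamma_f/\lambda^2$. ∎

**Proof of Theorem 3.** Apply Lemma 6(b) to the $(8,\epsilon/H^3)$-correctness, whose normalized error is $\lambda_0=\lambda/H^3$. Take $p=1/2$ and $x=8K_1\lambda/(c_1H)$. Then $n\asymp H^2/\lambda^2$. For large $H$,
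$$x\le x_0,\qquad n\le c_0H/\lambda_0^2\le N/S,\qquad xH/2\ge10\lambda_0(1+H/2)^2.$$
Hence $R(n)\ge K_1\lambda/H$. Now apply Lemma 5(a) to the $(C,\epsilon)$-correctness, with $p=1/H$. It gives $N\ge cSCn\ge cSCH^4/\epsilon^2$. ∎

## Appendix D: Auxiliary Lemmas

**Lemma 8.** *Let $y\in[0,\tau]^S$ be fixed, let $\hat p$ be the empirical distribution of $n\ge2$ independent samples from $p$, and let $L\ge1$. Then (3) holds with $t=9L/n$, with probability at least $1-4e^{-L}$.*

*Proof.* Rescale so that $\tau=1$. Bernstein's inequality gives $|(\hat p-p)y|\le\varsigma\sqrt{2L/n}+L/n$ with probability at least $1-2e^{-L}$.

By Theorem 10 of Maurer and Pontil (2009), the square root of the unbiased sample variance is within $\sqrt{2L/(n-1)}$ of $\varsigma$, with probability at least $1-2e^{-L}$. It is also within $1/n$ of $\hat\varsigma$. Thus $|\hat\varsigma-\varsigma|\le\sqrt t$. Substituting this into Bernstein's bound gives (3). ∎

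**Lemma 9** (Li et al., 2024, Theorem 2). *There is a universal $c_0>0$ such that the following holds for $\gamma\ge2/3$, $S\ge2$, $A\ge2$, $C\ge8\gamma/S$ and $\epsilon\le H/42$. If $N\le c_0SCH^3/\epsilon^2$, then every algorithm has sub-optimality greater than $\epsilon$ with probability at least $1/8$ on some instance whose optimal policy satisfies $C^{\pi^*}\le C$.*
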